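# On the truncated conjugate gradient method in an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex quadratic function of $n$ variables over a ball of an arbitrary norm. We give a conjugate direction method that stops as soon as it meets the boundary, needs at most $n$ Hessian–vector products, and is the truncated CG method when the norm is Euclidean. Each direction is found by minimizing a linear function exactly over an affine section of the ball. We prove that the method obtains at least half of the optimal reduction, so that Yuan's theorem extends to every norm with the same constant. The constant is sharp for every norm if $n\ge2$, and the bound can fail for convex trust regions that are not symmetric. Two other extensions of truncated CG, whose paths do not depend on the radius, behave differently. The steepest conjugate direction guarantees the fraction $0.3148\ldots$ in every norm, which is sharp for the $\ell_1$ and $\ell_\infty$ norms as $n\to\infty$. Conjugating the steepest descent direction can give an exponentially small fraction in the $\ell_1$ norm.

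**Key words.** trust region – conjugate directions – non-Euclidean norm – Frank–Wolfe method

## 1. Introduction

A trust region algorithm for minimizing a smooth function obtains its trial step from the subproblem (TRS)

$$\min_{d\in\mathbb R^n}\ \phi(d)=g^Td+\tfrac12 d^TBd \tag{1}$$

subject to

$$\|d\|\le\Delta. \tag{2}$$

Throughout this paper $g\ne0$, $\Delta>0$, the matrix $B$ is symmetric and positive semi-definite, and $\|\cdot\|$ is an arbitrary norm. Let $d^*$ solve (1)–(2). We measure the quality of a feasible step $x^*$ by

$$Q=\frac{\phi(0)-\phi(x^*)}{\phi(0)-\phi(d^*)}. \tag{3}$$

For the Euclidean norm, the usual inexact solver is the truncated conjugate gradient (CG) method of Toint [9] and Steihaug [8]. It follows the CG path from the origin and stops when the path first reaches the boundary. Although it never estimates $\phi(d^*)$, it has the following property.

**Theorem 1** (Yuan [12]). *If the norm is Euclidean and $B$ is positive definite, the truncated CG step satisfies*

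$$Q\ge\tfrac12. \tag{4}$$

Recently Wei, Zhu and Xia [10] obtained a result of the same type, with the sharp fraction $0.839\ldots$, for projected gradient descent with stepsize $1/L$ on $L$-smooth convex functions. Their balls are also Euclidean.

Trust regions in other norms, especially boxes, are common (see Conn, Gould and Toint [2]), and lower bounds on $Q$ are useful for them too. For instance, Karimireddy, Stich and Jaggi [6] assume such a bound to prove linear convergence of an inexact trust region method, in an arbitrary norm, for convex functions with locally stable Hessians. The ordinary CG path does not supply a bound independent of $n$. Take the unit box, $B=0$ and $g=(1,t,\dots,t)^T$ with $t=1/\sqrt{n-1}$. The step along $-g$ then has $Q=2/(1+\sqrt{n-1})$.

We therefore ask whether (4) is peculiar to the Euclidean ball, or whether truncated CG has a form for which (4) holds in every norm. The proof in [12] reduces $B$ to tridiagonal form by an orthogonal transformation, and identifies $d^*$ with the end of the CG path for a shifted matrix $B+\lambda I$. Neither device is available in a general norm. We show that such a form of the method nevertheless exists, and that the two more obvious extensions do not satisfy (4).

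## 2. The truncated method in an arbitrary norm

A conjugate direction method starts from $x_1=0$ and chooses its $k$-th direction $d_k$ in the subspace

$$W_k=\{w:\ d_j^TBw=0,\ j=1,\dots,k-1\}. \tag{5}$$

It then sets

$$\delta_k=-g^Td_k,\qquad \alpha_k=\delta_k/d_k^TBd_k,\qquad x_{k+1}=x_k+\alpha_kd_k. \tag{6}$$

Our directions will have $\delta_k>0$. If $d_k^TBd_k=0$, we put $\alpha_k=\infty$ and leave $x_{k+1}$ undefined. We write $g_k=g+Bx_k$, and $e_i$ denotes the $i$-th coordinate vector.

**Lemma 1.** *Suppose that $d_j\in W_j$, $\delta_j>0$ and $\alpha_j<\infty$ for all $j<k$. Every $y\in\mathbb R^n$ can be written as*

$$y=\sum_{j<k}u_j\alpha_jd_j+z_k,\qquad u_j=d_j^TBy/\delta_j,\qquad z_k\in W_k, \tag{7}$$

*and then*

$$\phi(y)\ge g^Ty+\tfrac12\sum_{j<k}\alpha_j\delta_ju_j^2. \tag{8}$$

*Furthermore, $\phi(x_k)=\frac12g^Tx_k$ and*

$$g_k^Td_j=0\quad(j<k),\qquad g_k^Tw=g^Tw\quad(w\in W_k). \tag{9}$$

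*If $d_k\in W_k$ and $\delta_k>0$, then for every finite $a\in[0,\alpha_k]$*

$$\phi(x_k+ad_k)\le\tfrac12g^T(x_k+ad_k). \tag{10}$$

*Proof.* The directions are mutually conjugate and $\alpha_jd_j^TBd_j=\delta_j$. Hence the vector $z_k$ defined by (7) satisfies $d_j^TBz_k=0$ for $j<k$, and

$$y^TBy=\sum_{j<k}\alpha_j\delta_ju_j^2+z_k^TBz_k.$$

This gives (8). From $x_k=\sum_{j<k}\alpha_jd_j$ we obtain $x_k^TBd_j=\delta_j$ for $j<k$ and $x_k^TBw=0$ for $w\in W_k$, which is (9). We also obtain $x_k^TBx_k=-g^Tx_k$, so $\phi(x_k)=\frac12g^Tx_k$. Finally, $x=x_k+ad_k$ satisfies

$$x^TBx=-g^Tx_k+a^2d_k^TBd_k\le-g^Tx_k+a\delta_k=-g^Tx,$$

which is (10). □

The CG direction has three descriptions that make sense in any norm.

**Rule I.** $d_k=y_k-x_k$, where $y_k$ solves

$$\min\{g^Ty:\ \|y\|\le\Delta,\ y-x_k\in W_k\}. \tag{11}$$

**Rule II.** $d_k$ is a steepest conjugate direction, that is, it solves

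$$\min\{g^Td:\ \|d\|\le1,\ d\in W_k\}. \tag{12}$$

**Rule III.** $d_k$ is the component in $W_k$, in the sense of (7), of a minimizer of $g_k^Td$ subject to $\|d\|\le1$.

We assume that these problems are solved exactly. Ties may be broken in any way.

**Algorithm 1.** *(Truncated Conjugate Direction Method)*

*Step 0.* Fix one of the three rules. Set $x_1=0$ and $k=1$.

*Step 1.* If $g_k=0$, return $x^*=x_k$. Otherwise choose $d_k$ by the rule and compute $\alpha_k$ from (6).

*Step 2.* If $\alpha_k<\infty$ and $\|x_k+\alpha_kd_k\|<\Delta$, accept $x_{k+1}$, increase $k$ by one and go to Step 1.

*Step 3.* Return $x^*=x_k+ad_k$, where $a\in(0,\alpha_k]$ is determined by $\|x^*\|=\Delta$.

If $g_k\ne0$, then (7) and (9) show that $g$ is not orthogonal to $W_k$. As $x_k$ is an interior point, Rules I and II give $\delta_k>0$, and by (9) so does Rule III. Each accepted step lowers the dimension of $W_k$ by one. Thus the algorithm stops after at most $n$ products with $B$.

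**Lemma 2.** *If the norm is Euclidean, Algorithm 1 is the truncated CG method, whichever rule is used.*

*Proof.* Suppose that $x_1,\dots,x_k$ are the CG iterates and that $g_k\neq0$. The space $S=\operatorname{Span}\{g_1,\dots,g_k\}$ has dimension $k$. It contains $g$, $x_k$, and the vectors $d_j$ and $Bd_j$ for $j<k$. Therefore $W_k=(W_k\cap S)\oplus S^\perp$, where $W_k\cap S$ is the line spanned by the $k$-th CG direction. In (11) and (12), a nonzero component in $S^\perp$ increases the norm without changing the objective. So Rules I and II give a descent direction on this line. Rule III does too, because $g_k\in S$. The lemma follows by induction. □

The ingredients of these rules are classical. The idea of adding conjugacy equations to a direction-finding problem, with a choice of normalizations, is due to Zoutendijk [13]. Rule I applies it to the method of Frank and Wolfe [4]. A different conjugate version of that method is given by Mitradjieva and Lindberg [7]. Rule III is the type of extension studied by Herzog and Wollner [5], and for the $\ell_1$ norm it is orthogonal matching pursuit.

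Our main result is that Rule I satisfies (4) in every norm. For the plain Frank–Wolfe method it is known that a full step of the line search at least halves the error (see, for example, [1]). However, a full step may never occur. The constraint $y-x_k\in W_k$ forces termination, but it generally makes $d^*$ infeasible in (11), so the usual convexity argument no longer applies.

## 3. Conjugate direction path

In this section and the next we use Rule I, and $k$ is any index for which $y_k$ is computed.

Since $\delta_k>0$, we have $\|y_k\|=\Delta$, for otherwise we could move further along $d_k$ in (11). For $a\ge0$, the point $x_k+ad_k$ is therefore interior exactly when $a<1$. It follows that accepted steps have $0<\alpha_k<1$, and that Step 3 returns $x^*=y_k$. Define

$$\eta_k=\prod_{j<k}(1-\alpha_j)\in(0,1]. \tag{13}$$

The following lemma shows how far one can move backwards along $d_k$. It is the only place in the proof of (4) where the symmetry of the trust region is used.

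**Lemma 3.** *We have $\|x_k\|\le(1-\eta_k)\Delta$, and*

$$\|x_k+\sigma d_k\|\le\Delta\qquad\text{for all }\sigma\in\Big[-\frac{\eta_k}{2-\eta_k},\,1\Big]. \tag{14}$$

*Proof.* The first inequality follows by induction from $x_{k+1}=(1-\alpha_k)x_k+\alpha_ky_k$. For $\sigma\in[0,1]$, (14) holds by convexity. For $\sigma=-\beta<0$,

$$\|x_k-\beta d_k\|=\|(1+\beta)x_k-\beta y_k\|\le\big[1-\eta_k+\beta(2-\eta_k)\big]\Delta,$$

which is at most $\Delta$ if $\beta\le\eta_k/(2-\eta_k)$. □

**Lemma 4.** *Let $L=\max\{d^TBd:\|d\|\le1\}$. If $k\ge2$, then*

$$\delta_k\le 4L\Delta^2/k. \tag{15}$$

*Proof.* Let $C=4L\Delta^2$ and $j<k$. Since $\|d_j\|\le2\Delta$, we have $1>\alpha_j\ge\delta_j/C$. In particular $\delta_1<C$. The point $y_{j+1}$ is feasible for the $j$-th problem (11), so $g^Ty_{j+1}\ge g^Ty_j$. This means that $\delta_{j+1}\le(1-\alpha_j)\delta_j$. Hence

$$1/\delta_{j+1}\ge(1+\alpha_j)/\delta_j\ge1/\delta_j+1/C,$$

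and (15) follows by summation. □

## 4. Comparison with the exact solution of TRS

We shall move $d^*$ into the successive sections $x_k+W_k$ by mixing it with points of the segments (14). The next lemma provides the weights. They are chosen so that each move increases the linear objective by no more than the corresponding term of the sum in (8).

**Lemma 5.** *Let $0<\alpha<1$, $0<\eta\le1$, $0\le\theta\le\sqrt\eta$ and $u\in\mathbb R$. There exist $p\in[0,1)$ and $\sigma\in[-\eta/(2-\eta),1]$ such that*

$$(1-p)\sigma=\alpha(1-p\theta u), \tag{16}$$

$$1-p\le\alpha\big(1-p\theta u+\tfrac12u^2\big), \tag{17}$$

$$p^2\le1-\alpha. \tag{18}$$

*Proof.* Let $q(p)=1-p\theta u+\frac12u^2$. Completing the square in $u$ and using $\theta\le1$, we find that $q(p)\ge1-\frac12p^2>0$ on $[0,1]$. If $\alpha q(0)\ge1$, then $p=0$ and $\sigma=\alpha$ have all the required properties.

Otherwise the function $1-p-\alpha q(p)$ is positive at $0$ and negative at $1$. Let $p\in(0,1)$ be its zero, and put $\sigma=(1-p\theta u)/q(p)$. Then (16) holds, (17) holds with equality, and $\sigma\le1$. Since $\eta\ge p^2\theta^2$,

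$$q(p)\big[(2-\eta)\sigma+\eta\big]=2-2p\theta u+\tfrac12\eta u^2\ge\tfrac12(2-p\theta u)^2\ge0,$$

which is the lower bound on $\sigma$. Finally,

$$1-p^2=\alpha(1+p)q(p)\ge\alpha(1+p)\big(1-\tfrac12p^2\big)=\alpha\big[1+\tfrac12p(1-p)(2+p)\big]\ge\alpha.$$

This gives (18). □

**Theorem 2.** *For any norm and any positive semi-definite $B$, every point $y_k$ computed by Rule I satisfies*

$$g^Ty_k\le\phi(d^*). \tag{19}$$

*Proof.* Let $u_j$ and $z_k$ be given by (7) with $y=d^*$. We construct numbers $\theta_k\ge0$ such that the points $w_k=x_k+\theta_kz_k$ satisfy

$$\|w_k\|\le\Delta,\qquad\theta_k^2\le\eta_k,\qquad g^Tw_k\le g^Td^*+\tfrac12\sum_{j<k}\alpha_j\delta_ju_j^2. \tag{20}$$

This is sufficient. Indeed, $w_k$ is then feasible in (11), so $g^Ty_k\le g^Tw_k$, while $g^Tw_k\le\phi(d^*)$ by (8).

For $k=1$ we take $\theta_1=1$, so that $w_1=d^*$. Assume that (20) holds for $k$ and that $x_{k+1}$ is accepted. Apply Lemma 5 to $\alpha_k,\eta_k,\theta_k,u_k$, and set $\theta_{k+1}=p\theta_k$. By (18),

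$$\theta_{k+1}^2\le(1-\alpha_k)\eta_k=\eta_{k+1}.$$

Since $z_{k+1}=z_k-u_k\alpha_kd_k$, it follows from (16) that

$$\begin{aligned}w_{k+1}&=x_k+p\theta_kz_k+\alpha_k(1-p\theta_ku_k)d_k\\&=p\,w_k+(1-p)(x_k+\sigma d_k).\end{aligned} \tag{21}$$

Thus $\|w_{k+1}\|\le\Delta$ by Lemma 3.

Because $w_k$ is feasible in (11), we have $-\theta_kg^Tz_k\le\delta_k$. The first line of (21) and inequality (17) now give

$$\begin{aligned}g^T(w_{k+1}-w_k)&=-(1-p)\theta_kg^Tz_k-\alpha_k(1-p\theta_ku_k)\delta_k\\&\le\big[1-p-\alpha_k(1-p\theta_ku_k)\big]\delta_k\\&\le\tfrac12\alpha_k\delta_ku_k^2.\end{aligned}$$

Hence (20) holds for $k+1$. □

**Theorem 3.** *For any norm and any positive semi-definite $B$, the step returned by Algorithm 1 with Rule I satisfies $Q\ge\frac12$. If $n\ge2$, there is no norm for which the constant can be increased, even when $B$ is required to be positive definite.*

*Proof.* If the algorithm stops in Step 1, then $x^*$ minimizes $\phi$ and $Q=1$. Otherwise $x^*=y_k$ for some $k$, and (10) and (19) give

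$$\phi(x^*)\le\tfrac12g^Ty_k\le\tfrac12\phi(d^*).$$

For the second assertion, note that the problem defining $y_1$ does not involve $B$. Given $\varepsilon>0$, choose a feasible $y$, linearly independent of $y_1$, with $-g^Ty\ge\delta_1-\varepsilon$. Choose a positive definite $B$ with $y_1^TBy_1=\delta_1$ and $y^TBy=\varepsilon$. Then $x^*=y_1$ and $\phi(x^*)=-\frac12\delta_1$, whereas $\phi(d^*)\le-\delta_1+\frac32\varepsilon$. Now let $\varepsilon\to0$. □

The method may also be interrupted before it reaches the boundary.

**Corollary 1.** *With Rule I,*

$$\phi(x_k)\le\tfrac12\phi(d^*)+\tfrac12\delta_k, \tag{22}$$

*and the last term is at most $2L\Delta^2/k$ if $k\ge2$.*

*Proof.* We have $\phi(x_k)=\frac12g^Tx_k=\frac12(g^Ty_k+\delta_k)$. Apply (19) and (15). □

Rule I is also meaningful for convex trust regions that are not symmetric. However, an arbitrarily small asymmetry can destroy (4).

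**Proposition 1.** *For $\kappa>1$, replace (2) by*

$$\sum_{i=1}^3\max\{\xi_i,-\kappa\xi_i\}\le1,\qquad d=(\xi_1,\xi_2,\xi_3)^T. \tag{23}$$

*The infimum of $Q$ for Rule I, over all $g\neq0$ and positive definite $B$, is less than $\frac12$, and it tends to zero as $\kappa\to\infty$.*

*Proof.* Take $u>1$, $0<t<1/u$ and $0<\varepsilon<1-ut$. Put

$$\lambda=\frac{1+\kappa t}{1+\kappa tu},\qquad\delta=\lambda(1-ut),\qquad g=-(1,\ t+\delta,\ 1-\varepsilon)^T.$$

Define $B$ by requiring that $d_1=e_1$, $d_2=e_2-te_1$ and $z=e_3-ut\,e_1$ be mutually conjugate, with $d_1^TBd_1=1/t$, $d_2^TBd_2=\delta$ and $z^TBz=\varepsilon$. Since $t+\delta<1$, we get $y_1=e_1$ and $x_2=te_1$.

The second problem (11) maximizes

$$s\delta+r(1-ut-\varepsilon)=\delta(s+r/\lambda)-\varepsilon r$$

over the feasible points $x_2+sd_2+rz=(t(1-s-ur),s,r)^T$. These points satisfy $-\kappa\xi_1+\xi_2+\xi_3\le1$, which reads $s+r/\lambda\le1$. They also satisfy $\xi_1+\xi_2-\kappa\xi_3\le1$, which shows that $s<1$ if $r<0$. Hence the only solution is $s=1$, $r=0$. Thus $\alpha_2=1$, $x^*=e_2$, and

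$$-2\phi(x^*)=t+\delta,\qquad-\phi(d^*)\ge-\phi(e_3)=1-\tfrac12u^2t-\tfrac32\varepsilon. \tag{24}$$

For $u=2$ and small $t$ we have $t+\delta=1-(1+\kappa)t+O(t^2)<1-2t$. So $Q<\frac12$ for small $\varepsilon$. If instead $u$ is fixed, $t=\varepsilon=\kappa^{-1/2}$ and $\kappa\to\infty$, then (24) gives $\limsup Q\le1/(2u)$. As $u$ is arbitrary, the proposition follows. □

## 5. Paths that are independent of the radius

The directions of Rule I depend on $\Delta$ in general. Rules II and III share with CG the convenience that one path serves for all radii. We now examine what these two rules guarantee.

The function $2\omega\tan\omega-\omega^2$ increases from $0$ to $\infty$ on $(0,\pi/2)$. We can therefore define $\omega$ in this interval, and $\mu$, by

$$2\omega\tan\omega=2+\omega^2,\qquad\mu=\frac{\cos\omega}{\omega}. \tag{25}$$

Numerically, $\omega=0.9851\ldots$ and $\mu^2=0.3148\ldots$.

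**Lemma 6.** *Let $a_1,\dots,a_m$ and $\delta_1,\dots,\delta_m$ be positive, with $\sum_ja_j\ge1$, and let $v_1,\dots,v_{m-1}\ge0$. If a real number $R$ satisfies*

$$R-\sum_{j<k}a_j\delta_jv_j\le\delta_k\Big(1+\sum_{j<k}a_jv_j\Big),\qquad k=1,\dots,m, \tag{26}$$

*then*

$$R-\frac12\sum_{j<m}a_j\delta_jv_j^2\le\frac1{2\mu^2}\sum_{j\le m}a_j\delta_j. \tag{27}$$

*Proof.* Define a function $\psi$ on $[0,1]$ parametrically by

$$\xi=\frac{\mu t}{\cos t},\qquad\psi(\xi)=\frac1\mu\Big(\sin t-\frac t2\cos t\Big),\qquad0\le t\le\omega. \tag{28}$$

By (25), $\xi$ increases from $0$ to $1$, and we have $\psi(0)=0$ and $\psi(1)=1$. Differentiation gives

$$\psi'=\frac{\cos^2t}{2\mu^2}>0,\qquad\psi+\xi\psi'=\frac{\sin t}{\mu}.$$

Consequently, for every real $v$,

$$v(\psi+\xi\psi')+\psi'\le\frac{v^2}2+\frac{\sin^2t+\cos^2t}{2\mu^2}=\frac{v^2}2+\frac1{2\mu^2}. \tag{29}$$

Put $v_m=0$ and divide $[0,\sum_ja_j]$ into consecutive intervals of lengths $a_1,\dots,a_m$. Let $\delta(s)=\delta_k$ and $v(s)=v_k$ on the $k$-th interval, and set

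$$N(s)=1+\int_0^sv,\qquad r(s)=R-\int_0^s\delta v.$$

By (26), $r\le\delta_kN$ at the left end of the $k$-th interval. The inequality persists throughout that interval, because $r$ does not increase and $N$ does not decrease.

For $0\le s\le1$ let $\xi(s)=(1-s)/N(s)\in[0,1]$ and $H(s)=r(s)\psi(\xi(s))$. The function $H$ is continuous and piecewise smooth, with $H(0)=R$ and $H(1)=0$. Since $\xi'=-(1+\xi v)/N$, it follows from (29) that

$$-H'=\delta v\psi+\frac rN(1+\xi v)\psi'\le\delta\big[v(\psi+\xi\psi')+\psi'\big]\le\delta\Big(\frac{v^2}2+\frac1{2\mu^2}\Big).$$

We integrate over $[0,1]$, and then extend the integral of the positive right-hand side to $[0,\sum_ja_j]$. This gives (27). □

**Theorem 4.** *For any norm and any positive semi-definite $B$, the step returned by Algorithm 1 with Rule II satisfies $Q\ge\mu^2$.*

*Proof.* By scaling the norm we may assume that $\Delta=1$. We may also assume that the algorithm stops in Step 3, say at iteration $m$. Write $x^*=\sum_{j\le m}a_jd_j$, where $a_j=\alpha_j$ for $j<m$. Then $\sum_ja_j\ge\|x^*\|=1$, and (10) gives $-\phi(x^*)\ge\frac12\sum_ja_j\delta_j$.

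Apply (7) to $y=d^*$, and put $R=-g^Td^*$ and $v_j=|u_j|$. We bound the norm of the remainder by the sum of its coefficients, as in the analysis of greedy algorithms by DeVore and Temlyakov [3]. Since $z_k\in W_k$, problem (12) shows that for $k\le m$

$$R-\sum_{j<k}a_j\delta_jv_j\le-g^Tz_k\le\delta_k\|z_k\|\le\delta_k\Big(1+\sum_{j<k}a_jv_j\Big).$$

Thus (26) holds. Inequalities (8) and (27) yield $-\phi(d^*)\le-\phi(x^*)/\mu^2$. □

**Theorem 5.** *For each of the $\ell_1$ and $\ell_\infty$ norms, the infimum of $Q$ for Rule II over all dimensions and all problems is $\mu^2$. It is approached by problems in which $B$ is positive definite and every direction is uniquely determined.*

*Proof.* Fix $0<\varepsilon<\cos^2\omega$, and let $n=m+1$ and $\Delta=1$. Put

$$N(s)=\frac{\cos(\omega(1-s))}{\cos\omega},\qquad N_k=N\Big(\frac{k-1}m\Big),\quad k=1,\dots,m+1.$$

For $k\le m$ let $c_k=N_{k+1}-N_k>0$ and $\delta_k=1/(N_kN_{k+1})$. The numbers $\delta_k$ decrease strictly.

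Take a basis $d_1,\dots,d_m,y$ of $\mathbb R^n$, and let $z_k=y-\sum_{j<k}c_jd_j$. Define $g$ by $g^Td_k=-\delta_k$ and $g^Ty=-(1-\varepsilon)$. Define $B$ by making $d_1,\dots,d_m,z_{m+1}$ mutually conjugate, with $d_k^TBd_k=m\delta_k$ and $z_{m+1}^TBz_{m+1}=\varepsilon$. Then

$$W_k=\operatorname{Span}\{d_k,\dots,d_m,z_k\},\qquad-g^Tz_k=1/N_k-\varepsilon.$$

For large $m$ we have

$$\delta_k(N_k-1)<-g^Tz_k<\delta_kN_k,\qquad k=1,\dots,m. \tag{30}$$

The left inequality follows from $\delta_k\le N_k^{-2}$ and $\varepsilon<N_k^{-2}$. The right one holds as soon as $1/N_k-1/N_{k+1}<\varepsilon$ for all $k$.

Suppose for the moment that the norm satisfies, for $k=1,\dots,m$,

$$\|y\|\le1,\qquad\|d_1+\dots+d_k\|=k,\qquad d_k\text{ is the only solution of (12)}. \tag{31}$$

Then $\alpha_k=1/m$ for all $k$, and $x^*=(d_1+\dots+d_m)/m$. As $m\to\infty$,

$$-\phi(x^*)=\frac1{2m}\sum_k\delta_k\ \to\ \frac12\int_0^1\frac{ds}{N^2}=\frac{\mu^2}{2}\,\omega\tan\omega.$$

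Since $\int_0^1(N'/N)^2ds=\omega\tan\omega-\omega^2$, equation (25) also gives

$$-\phi(y)=1-\frac32\varepsilon-\frac m2\sum_kc_k^2\delta_k\ \to\ \frac12\omega\tan\omega-\frac32\varepsilon.$$

Letting $\varepsilon\to0$ and using Theorem 4, we obtain the result. The algorithm is invariant under linear changes of variables. So it remains to find norms satisfying (31) that are, in suitable coordinates, the $\ell_1$ norm and the $\ell_\infty$ norm.

*The $\ell_1$ norm.* Use $d_1,\dots,d_m,y$ as coordinate vectors. A vector $w=\sum_{j\ge k}t_jd_j+tz_k$ of $W_k$ has norm $\sum_j|t_j|+|t|N_k$. By (30), $-g^Tw\le\delta_k\|w\|$, with equality only for nonnegative multiples of $d_k$. Hence (31) holds.

*The $\ell_\infty$ norm.* We define linear functionals $f_1,\dots,f_{m+1}$, depending on $\tau\in(-1,1)$ and $\nu\in[0,1/m)$. Let $f_k(d_j)=-1$ whenever $j<k$, and let $f_{m+1}(y)=\tau$. For $k=m,\dots,1$ in turn, define $f_k$ on $W_k$ by

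$$-\frac{g^Tw}{\delta_k}=\big(1-(m+1-k)\nu\big)f_k(w)-\nu\sum_{i>k}f_i(w). \tag{32}$$

Taking $w=d_k$ shows that $f_k(d_k)=1$.

First let $\nu=0$. For $k\le m$ we have $f_k(d_j)=\delta_j/\delta_k\in(0,1)$ if $j>k$. By (30) we also have

$$f_k(y)=-g^Tz_k/\delta_k-(N_k-1)\in(0,1).$$

Next, $f_k,\dots,f_m$ cannot all vanish at a nonzero vector $w=\sum_{j\ge k}t_jd_j$. Indeed, let $t_i$ be the first nonzero coefficient. If $f_i(w)=0$, then $g^Tw=0$, so $i<m$ and $f_{i+1}(w)=-t_i(1+\delta_i/\delta_{i+1})\ne0$.

The common zeros of $f_k,\dots,f_m$ in $W_k$ therefore form a line, spanned by a vector $z_k+\sum_{j\ge k}t_jd_j$ that does not depend on $\tau$. The value of $f_{m+1}$ at this vector is $\tau$ plus a constant. We choose $\tau$ so that these $m$ values are nonzero. Then $f_k,\dots,f_{m+1}$ form a system of coordinates on $W_k$ for every $k\le m$.

By continuity, this property and the strict bounds above remain valid for small $\nu>0$. For such a $\nu$, let $\|w\|=\max_i|f_i(w)|$. This is the $\ell_\infty$ norm in the coordinates $f_1,\dots,f_{m+1}$. We have $\|y\|\le1$ and $\|d_j\|=1$, and $f_{m+1}$ gives the second condition in (31). The right side of (32) is a convex combination, with positive weights, of

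$$f_k(w),\ -f_{k+1}(w),\ \dots,\ -f_{m+1}(w).$$

On the unit ball of $W_k$ it is at most $1$. It equals $1$ only if all these numbers equal $1$, that is, only if $w=d_k$. This proves (31). □

Rule III is perhaps the first extension one would try, but it has no guarantee independent of the dimension. Our example is modelled on the matrix of Wilkinson [11] for element growth in Gaussian elimination.

**Theorem 6.** *For the $\ell_1$ norm on $\mathbb R^n$, $n\ge2$, the infimum of $Q$ for Rule III over positive definite problems is at most $1/(2^n-2)$.*

*Proof.* Let $m=n-1$, $\Delta=1$ and $0<\tau<1$. Put $r_{m+1}=\tau e_n$ and, for $k\le m$,

$$r_k=e_k-\tau\sum_{j=k+1}^me_j+\tau e_n,\qquad d_k=\sum_{j=1}^k(1+\tau)^{k-j}e_j.$$

Summing a geometric series shows that $r_i^Td_k=1$ for $i\le k$, and clearly $r_i^Td_k=0$ for $i>k$. For small $\varepsilon>0$ let $\alpha_k=\varepsilon$ for $k<m$, and determine $\alpha_m>0$ from $\sum_k\alpha_k\|d_k\|_1=1$. Define

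$$g=-r_1,\qquad B=\sum_{k=1}^m\frac{(r_k-r_{k+1})(r_k-r_{k+1})^T}{\alpha_k}+\varepsilon e_ne_n^T.$$

The matrix $B$ is positive definite, and $Bd_k=(r_k-r_{k+1})/\alpha_k$. Hence the vectors $d_k$ are mutually conjugate, $\delta_k=1$, the steplengths (6) are the given $\alpha_k$, and $g_k=-r_k$.

The only steepest descent direction at $x_k$ is $e_k$. Its component in $W_k$ is $d_k$, because $d_k-e_k\in\operatorname{Span}\{d_1,\dots,d_{k-1}\}$. So Rule III generates these directions. They have nonnegative entries, and therefore $x^*=\sum_k\alpha_kd_k$. As $\varepsilon\to0$,

$$-\phi(x^*)=\frac12\sum_k\alpha_k\to\frac{\tau}{2((1+\tau)^m-1)},\qquad-\phi(e_n)=\tau-\frac\varepsilon2\to\tau.$$

Since $e_n$ is feasible, the theorem follows by letting $\tau\to1$. □

Thus the one-half bound does not depend on Euclidean geometry. With Rule I it follows from conjugacy, the convexity of $\phi$, and the convexity and symmetry of the trust region. For an ellipsoidal norm, a change of variables in Lemma 2 shows that Rule I is the preconditioned truncated CG method.

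What is lost in a general norm is the short recurrence. The vectors $Bd_j$ must be stored, and (11) is a convex problem with $k-1$ equality constraints, which is a linear program for the $\ell_1$ and $\ell_\infty$ norms. The method is therefore most likely to be useful when products with $B$ dominate the cost. We do not know the best constant for Rule II in the $\ell_p$ norms with $1<p<\infty$ and $p\ne2$.
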